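# Exactly Fair k-Means and Sparse Wasserstein Barycenters: A (ρ+2)-Approximation and a Matching Hardness of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means problem has an approximation scheme in every fixed dimension. We determine how much is lost when each cluster must contain equally many points from each of $K$ disjoint groups. The fractional version of this problem is the Wasserstein barycenter problem with $k$ atoms and free weights. We first turn any $\rho$-approximation for $k$-means into a $(\rho+2+\epsilon)$-approximation with no fairness violation, for any number of groups. This gives the ratio $3+\epsilon$ in every fixed dimension. We then show that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the ratio $3-\epsilon$ is impossible for a dimension and a number of groups that depend only on $\epsilon$. The lower bound also holds for sparse barycenters, for clusterings with a constant additive violation, and for balanced $k$-median in general metrics.

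## 1 Introduction

Fair clustering asks that every cluster reflect the composition of the population (Chierichetti et al., 2017). In its basic form, the data consist of disjoint groups of equal size, and each cluster takes the same number of points from every group. The same constraint arises when several point clouds are summarized by one measure with few atoms, because each atom receives the same mass from every cloud (Cuturi & Doucet, 2014). Algorithms for both tasks usually call ordinary $k$-means as a subroutine and lose a constant in the ratio. We study how small that loss can be.

We write $[K]=\{1,\dots,K\}$ and use $\|\cdot\|$ for the Euclidean norm. The space $\mathbb R^K_0$ consists of the vectors whose coordinates sum to zero. On this space we use $\|x\|_*=\frac12\|x\|_1$, which satisfies $\|x\|_\infty\le\|x\|_*$. Point sets are multisets. The girth of a graph is the length of its shortest cycle.

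## 2 Clustering under Exact Balance

### 2.1 Problem Setting

The input is an integer $k$ and groups $X_1,\dots,X_K$, each consisting of $n$ rational points in $\mathbb R^d$. A *solution* chooses at most $k$ centers $c\in\mathbb R^d$ with weights $w_c$, and masses $\pi_j(x,c)\ge0$, such that

$$\sum_c\pi_j(x,c)=\text{the multiplicity of }x\text{ in }X_j,\qquad \sum_x\pi_j(x,c)=w_c\quad\text{for all }j\in[K].$$

Its cost is

$$\frac1K\sum_{j,x,c}\pi_j(x,c)\|x-c\|^2. \tag{1}$$

Let $\mathrm{OPT}_{\rm frac}$ be the minimum cost. Let $\mathrm{OPT}_{\rm int}\ge\mathrm{OPT}_{\rm frac}$ be the minimum over integer-valued $\pi$.

The two optima have different interpretations. Integral solutions are the *exactly balanced fair $k$-means* clusterings. The value $\mathrm{OPT}_{\rm frac}/n$ is the minimum of $\frac1K\sum_j\mathcal W_2^2(\mu,\mu_j)$ over measures $\mu$ with at most $k$ atoms, where $\mu_j$ is uniform on $X_j$. This is the *$k$-sparse Wasserstein barycenter* problem.

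We seek an algorithm with three properties:

(i) **Exactness:** the output is integral and has no fairness violation.

(ii) **Efficiency:** the running time is polynomial in $n$, $k$, $K$ and $d$, apart from calls to a $k$-means routine.

(iii) **Optimality:** the loss relative to ordinary $k$-means cannot be reduced.

### 2.2 Related Works

**Fair clustering:** Bera et al. (2019) and Bercea et al. (2019) treat general proportional constraints and allow an additive violation. For exact balance, Böhm et al. (2020) convert a $\rho$-approximation into ratio $\rho+2$ for $k$-median and $(2+\sqrt\rho)^2$ for $k$-means. They also prove APX-hardness of fairlet decomposition for three groups. Song et al. (2025) obtain $2+6\rho$ for exactly balanced $k$-means and $1+4\rho+\epsilon$ for the fractional problem.

The closest work is Cheng et al. (2026). They reach $3+\epsilon$ for fractional fair $k$-means, which includes sparse barycenters, so we claim no priority for that guarantee. They also prove a matching lower bound for fair $k$-means, by a label cover reduction that, like ours, uses heavy points. Barycenters are a special case of their general problem. To our knowledge, no factor-three lower bound was known for this case.

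**Wasserstein barycenters:** Without a sparsity constraint, barycenters are computable in polynomial time in fixed dimension and are NP-hard in growing dimension (Altschuler & Boix-Adserà, 2021, 2022). Finding a sparsest barycenter is NP-hard already in the plane (Borgwardt & Patterson, 2021).

**Techniques:** Matching all groups to one reference group goes back at least to Bandelt et al. (1994). Our candidate centers are those of Inaba et al. (1994). Our reduction starts from the 2-to-2 Games Theorem (Dinur et al., 2018; Khot et al., 2023) and sparsifies it at random, as Trevisan (2001) and Lee & Manurangsi (2024) do for other problems. The dual potentials are discrete calibrations for flows of several materials (Marchese & Massaccesi, 2016). We build them by averaging along rays of a tree, a standard device in the study of property A (Yu, 2000).

### 2.3 A Balanced k-Means Algorithm

Fix $\epsilon\in(0,1/2)$. Let $Z$ be the set of means of all multisets of $\lceil\epsilon^{-2}\rceil$ input points. A *plan* is a joint law of $(J,X,Y)$ in which $J$ is uniform on $[K]$, $X$ is uniform on $X_J$, and $Y\in Z$ is independent of $J$. A plan may use any number of centers. Define

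$$b=\mathbb E\|X-Y\|^2,\qquad u(J,X)=\mathbb E[Y\mid J,X]-X,\qquad v=\mathbb E\big\|\mathbb E[X\mid Y]-Y\big\|^2.$$

Write $|u|^2=\mathbb E\|u(J,X)\|^2$, and set

$$\Psi=2b+\rho|u|^2+v/\epsilon .$$

> **Algorithm 1**
>
> **Input:** the groups, $k$, $\epsilon$, and a $\rho$-approximation for $k$-means.
>
> 1. Compute a plan that minimizes $\Psi$ within a factor $1+\epsilon^2$.
> 2. For each $i\in[K]$, run the $k$-means routine on $\{x+u(i,x):x\in X_i\}$. Let $c(i,x)$ be the center assigned to $x+u(i,x)$.
> 3. For each $i$, match every group to the multiset $\{c(i,x):x\in X_i\}$ by a minimum-cost perfect matching.
>
> **Output:** the cheapest of the $K$ resulting solutions.

The plans form a polytope of polynomial size. On it, $b$ and $u$ are affine, and $v$ is a Lipschitz sum of convex quadratic-over-linear terms. If all groups coincide, then $Y=X$ is optimal. Otherwise $\min\Psi$ is at least the positive optimum of a linear program. Step 1 therefore takes polynomial time by the ellipsoid method.

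### 2.4 Our Contributions

First, we show that Algorithm 1 has ratio $\rho+2+O(\rho\epsilon)$ with exact balance, even against the fractional optimum.

Second, we prove hardness $3-\epsilon$ for both problems in constant dimension, where $\rho$ can be taken arbitrarily close to one. The additive loss of two is therefore unavoidable.

Third, we prove hardness $3-\epsilon$ for balanced $k$-median in general metrics. The unconstrained problem has threshold $1+2/e$ according to a recent preprint (OpenAI, 2026).

## 3 Theory

This section states the general bounds and then specializes them. Appendix A contains the construction, and Appendix B contains all proofs.

### 3.1 Generic Analysis

**Theorem 3.1 (Upper bound).** Algorithm 1 returns an integral solution of cost at most $(1+O(\epsilon))(\rho+2)\,\mathrm{OPT}_{\rm frac}$.

In the *median variant*, the points and centers lie in a given finite metric space, and distance replaces squared distance in (1).

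**Theorem 3.2 (Main result).** For every $\eta\in(0,1/100)$ there are constants $K,d$ and a randomized polynomial-time reduction from an NP-hard promise problem. It outputs $K$ groups in $\mathbb R^d$, a budget $k$, and a number $W>0$ such that:

(i) for a YES input, $\mathrm{OPT}_{\rm int}\le(1+6\eta)W$;

(ii) for a NO input, $\mathrm{OPT}_{\rm frac}\ge(3-68\eta)W$ with probability at least $0.9$.

The same holds for the median variant, with a finite metric space in place of $\mathbb R^d$.

### 3.2 Proof Sketch of Theorem 3.2

Most input points sit at *sites*, each of which holds one point of every group. A site with its own center costs nothing. A solution has two tasks. It must give up the centers of about $W$ sites, which costs about $W$. It must also carry a few unmatched points over a long distance, which costs about $2W$ if centers stay at sites.

A lattice arrangement performs both tasks at total cost about $W$. It moves the centers into the holes of the lattice and sends each group from a site to a different hole. We cut the lattice into blocks and make a copy of each block for every label of every variable of a 2-to-2 game. The copies are joined according to the constraints. A good labeling then reassembles the lattice.

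If the game has small value, any affordable set of blocks breaks into tree-shaped pieces after a few deletions. On a tree, we can modify the dual potential for the transport task so that it is nearly flat for most groups. The cost of giving up a center then contributes almost nothing to transport. The two costs add, giving $3W$.

### 3.3 Example 1: Fair k-Means and Sparse Barycenters

Ordinary $k$-means has a polynomial-time approximation scheme in every fixed dimension (Cohen-Addad et al., 2019; Friggstad et al., 2019). Theorems 3.1 and 3.2 therefore give the following.

**Corollary 3.3.** Fix $\epsilon>0$. Exactly balanced $k$-means and the $k$-sparse Wasserstein barycenter problem have polynomial-time $(3+\epsilon)$-approximations in every fixed dimension. For some constants $K(\epsilon)$ and $d(\epsilon)$, neither has a randomized polynomial-time $(3-\epsilon)$-approximation unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

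### 3.4 Example 2: Fair k-Median and Additive Violations

A clustering has *violation $\tau$* if, in each cluster, the counts of any two groups differ by at most $\tau$.

**Corollary 3.4.** Fix $\epsilon>0$ and $\tau\ge0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm finds a $k$-clustering with violation $\tau$ and cost at most $(3-\epsilon)\mathrm{OPT}_{\rm int}$. This holds with constantly many disjoint groups, both for the median variant and for $k$-means in constant dimension.

## 4 Discussions

Three is the best ratio attainable in all fixed dimensions simultaneously. The dimension and the number of groups in our reduction grow as $\epsilon$ decreases. We therefore do not determine the threshold for a particular small dimension or for two groups. For the median variant, a gap remains between $3$ and the upper bound $\rho+2$. The reduction is also randomized, and we do not know whether $\mathsf P\ne\mathsf{NP}$ suffices.

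# Appendix

## A Formal Construction

### A.1 Games and Their Sparsification

An *affine game* has an alphabet $\Sigma=\mathbb F_2^l$ and a multiset $E$ of constraints, each on two distinct variables. A constraint accepts labels $(\alpha,\alpha')$ when $U\alpha+U'\alpha'\in\{z,z'\}$, for given invertible matrices $U,U'$ and vectors $z,z'$. The *value* is the largest fraction of constraints that one labeling satisfies.

**Theorem A.1 (2-to-2 Games Theorem; Dinur et al., 2018; Khot et al., 2023).** For every $\delta>0$ there is $l$ such that it is NP-hard to distinguish affine games of value at least $1-\delta$ from those of value at most $\delta$.

The pairs accepted by a constraint form an affine subspace. As a bipartite graph, they form a disjoint union of copies of $K_{2,2}$ or $K_{1,1}$ that covers all labels. We add the reverse of every constraint, so that each variable $p$ is the first variable of $d_p$ constraints and the second variable of $d_p$ constraints. Give $p$ exactly $d_p$ *clones*.

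Let $H$ be a graph with arbitrarily oriented edges. A *node* is a pair consisting of a vertex of $H$ and a clone. There are $n_0=|V(H)||E|$ nodes.

For each edge $f$ of $H$, independently draw two uniformly random bijections from $E$ to the clones. The first sends each constraint to a clone of its first variable, and the second sends it to a clone of its second variable. The *link* $(f,e)$ joins the two resulting nodes above the ends of $f$ and carries the constraint $e$. The node graph covers $H$, so its girth is at least that of $H$.

A *cell* is a pair consisting of a node and a label. The graph $\Gamma$ joins two cells when a link joins their nodes and accepts their labels.

**Lemma A.2 (Small sets break apart).** For all $\Delta\ge2$, $\kappa\ge1$ and $\beta\in(0,1)$ there is $\delta_0>0$, and for every $\Sigma$ there is an integer $M$, with the following property. Suppose $H$ has maximum degree at most $\Delta$ and girth greater than $M$, and the game has value at most $\delta_0$. Then, with probability at least $0.9$, every set $S$ of at most $\kappa n_0$ cells has a set of at most $\beta n_0$ *bad* nodes such that deleting their cells leaves only components of size at most $M$ in $\Gamma[S]$.

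### A.2 The Lattice

Choose constants in the following order:

$$K=\lceil6\eta^{-3}\rceil,\quad m=\lceil\eta^{-1}\rceil,\quad \Omega=mK(m+1),\quad t=2\Omega^2/\eta,\quad h=\lceil\sqrt{t/\eta}\,\rceil+1.$$

Choose an integer $L$ such that $\ell:=(L+K-1)/(K-1)\ge h^2/\eta$. Put $\Theta=4mL+t$, and choose an integer $R>h$ with $R^2\ge2\Theta/\eta$.

A *hub* is a nonnegative integer $m\times K$ matrix whose rows each sum to $L$. Let $Q$ be the set of hubs. An *incidence* is a triple $(q,i,j)\in Q\times[m]\times[K]$. Its *color* is $j$, and its *position* is $q-\mathbf e_{ij}$.

An incidence is *terminal* if $q_{ij}=0$. Otherwise its position is called a *site*. Every site is the position of exactly one incidence of each color. For each $(i,j)$, a fraction $1/\ell$ of the hubs have $q_{ij}=0$. Hence there are $m|Q|(1-1/\ell)$ sites.

Partition the hubs and sites into *blocks* using a grid of cubes of side $m$. A nonterminal incidence is *cut* if its hub and site lie in different blocks. A random shift of the grid cuts it with probability $1/m$. Fix a shift that cuts at most an $\eta$ fraction of all incidences.

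Each block has the following *slots*, each with a weight $\omega$:

| Slot | One for each | $\omega$ |
|---|---|---|
| site | site of the block | $0$ |
| direct port | cut incidence touching the block | $1$ |
| bypass port | cut incidence touching the block | $h^2$ |
| terminal port | terminal incidence of a hub of the block | $h^2$ |

A port has the position of its incidence. Its *type* is its incidence together with its kind. For distinct slots of one block, define

$$\operatorname{len}(\sigma,\sigma')=\|\operatorname{pos}\sigma-\operatorname{pos}\sigma'\|_1+\omega(\sigma)+\omega(\sigma')\ \ge1.$$

The positions of the slots of a block have $\ell_1$-diameter at most $\Omega$.

### A.3 Cells and Wires

The blocks and cut incidences form a loopless multigraph of constant size. Let $\Delta\ge2$ bound its degrees. Let $H$ be a finite cover of this multigraph with girth greater than $M$ and equally many vertices above each block. Such a cover is obtained by taking the product with a properly edge-colored regular graph of large girth, using one edge color per cut incidence (Erdős & Sachs, 1963).

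Apply Section A.1 to $H$, and let $\nu$ be the number of nodes above each block. Every cell receives a copy of the hubs and slots of its block. We group the ports into *wires*:

- For each link and each connected component of its constraint, a *direct wire* joins the corresponding direct ports of the cells in that component.
- For each link, a *bypass wire* joins the corresponding bypass ports of all cells above its two ends.
- For each node and each terminal incidence of its block, a *terminal wire* $z$ joins the corresponding ports of all cells above that node. Let $j(z)$ be its color.

We identify each port with its wire. From now on, sites and hubs mean their copies in cells. Set

$$W=\nu m|Q|,\qquad G=W(1-1/\ell-1/m)\ge(1-2\eta)W.$$

If one cell is chosen above each node, then $G$ is the number of chosen sites minus the number of chosen hubs.

**Lemma A.3 (Potentials).** There is $\delta\in(0,\eta/h^2]$, depending only on $\eta$, such that the following holds for a suitable $M=M(\eta,\Sigma)$. If the game has value at most $\delta$, then, with probability at least $0.9$, every set $A$ of at most $6W/\eta^2$ cells admits a map $\theta$ from sites and wires to $\mathbb R^K_0$, and slopes $a_B\in[0,1]^K$ for all cells $B$, such that:

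(i) $\|\theta\|_\infty\le\Theta$, and distinct slots $\sigma,\sigma'$ of any cell $B$ satisfy
$$|\theta_j(\sigma)-\theta_j(\sigma')|\le(a_{B,j}+3\eta)\operatorname{len}(\sigma,\sigma');$$

(ii) $\sum_ja_{B,j}\le2$ for every $B\in A$;

(iii) $V:=-\frac1K\sum_{z\text{ terminal}}\theta_{j(z)}(z)\ge(2-2\eta)W$.

The reduction applies Theorem A.1 with this $\delta$.

### A.4 The Two Instances

**The $k$-means instance.** The space is $\mathbb R^{mK}\times\mathbb R^{\rm types}\times\mathbb R^3$, whose dimension depends only on $\eta$. Number the cells and the wires by positive integers. Place a site or hub with position $p$ in cell number $i$ at $(p,0,R(i,0,0))$.

Consider wire number $r$, with type $\lambda$, position $p$ and port weight $\omega$. For each cell $i$ that it joins, draw the *stalk*

$$\{(p,s\mathbf e_\lambda,R(i,0,0)):\sqrt\omega\le s<R\}.$$

Connect the stalks inside $\{p\}\times\{R\mathbf e_\lambda\}\times\mathbb R^3$. To do so, draw the paths $R(i,0,0)\to R(i,r,0)\to R(i,r,1)$ and join their ends along the line $R(\cdot,r,1)$.

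Choose an integer $N\ge1/\eta$ such that the total length of all wires is at most $\eta N$. The points of the wires with coordinates in $\mathbb Z/N$ are *beads*. Sites and beads are called *locations*.

Every group has one point at each site and $28N^2W$ points at each bead. Each terminal wire $z$ holds one extra point of group $j(z)$ at an arbitrary bead. The groups have equal, polynomial size. The budget is

$$k=\#\text{beads}+\#\text{sites}-G.$$

**The median instance.** The vertices are the sites, hubs and wires. In each cell, join every two slots by an edge of length $\operatorname{len}$. Also join each hub $q$ to each slot $\sigma$ by an edge of length $\|q-\operatorname{pos}\sigma\|_1+\omega(\sigma)$. Use the shortest-path metric truncated at $R^2$.

Each site holds one point of every group, and each terminal wire $z$ holds one point of group $j(z)$. The budget is $k=\#\text{sites}-G$.

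## B Proofs

### B.1 Proof of Theorem 3.1

Put $o=\mathrm{OPT}_{\rm frac}/n$. In an optimal solution, each center of positive weight is the mean of its cluster. The mean of $\lceil\epsilon^{-2}\rceil$ independent samples from a cluster has expected squared error at most $\epsilon^2$ times the cluster's variance. Moving each center to a suitable point of $Z$ therefore gives a plan with at most $k$ values of $Y$ and

$$b^*\le(1+\epsilon^2)o,\qquad v^*\le\epsilon^2o.$$

Unstarred quantities refer to the computed plan. Mixing the two plans with weights $1-\epsilon$ and $\epsilon$ gives

$$\Psi-\epsilon^2\Psi^*\le\min\Psi\le(1-\epsilon)\Psi+\epsilon\Psi^*-\epsilon(1-\epsilon)\rho|u-u^*|^2.$$

Hence

$$\Psi+\rho|u-u^*|^2\le\frac{1+\epsilon}{1-\epsilon}\Psi^*. \tag{2}$$

Write $c=c(J,X)$. The centers of the starred plan are feasible for every call in Step 2, so

$$\mathbb E\|c-X-u\|^2\le\rho\,\mathbb E^*\|X+u-Y\|^2=\rho\big(|u-u^*|^2+b^*-|u^*|^2\big). \tag{3}$$

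Since $X+u=\mathbb E[Y\mid J,X]$, we also have

$$\mathbb E\|c-Y\|^2=\mathbb E\|c-X-u\|^2+b-|u|^2. \tag{4}$$

Given $Y$, draw an independent copy $(J',X')$ of $(J,X)$. The variables $J,J',Y$ are independent. Conditional on $J=i$ and $J'=j$, the pair $(c,X')$ is thus a fractional matching between the $i$-th multiset of centers and $X_j$. The matching polytope is integral, so the output cost divided by $n$ is at most

$$\mathbb E\|c-X'\|^2=\mathbb E\|c-Y\|^2+b+2\,\mathbb E\langle c-Y,\,Y-\mathbb E[X\mid Y]\rangle\le(1+\epsilon)\mathbb E\|c-Y\|^2+b+v/\epsilon.$$

By (3), (4) and then (2), this is at most

$$(1+\epsilon)\big[\Psi+\rho|u-u^*|^2+\rho(b^*-|u^*|^2)\big]\le\frac{(1+\epsilon)^2}{1-\epsilon}\big[(\rho+2)b^*+v^*/\epsilon\big].$$

The bounds on $b^*$ and $v^*$ complete the proof. ∎

### B.2 Proof of Lemma A.2

Set

$$D=\lceil3\kappa/\beta\rceil,\quad\gamma=\frac{\beta}{3\kappa},\quad D_1=\lceil2D/\gamma\rceil,\quad w=2DD_1,\quad M=\max\{\log_2|\Sigma|,\ D\Delta^{2D_1+2}\}.$$

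Only $M$ depends on $\Sigma$. For a set $F$ of links, "$-F$" means deleting all edges above those links.

**(I) Part 1: Peeling.** Mark as bad every node with more than $D$ cells in $S$, and discard those cells. This marks at most $\beta n_0/3$ nodes.

Next, repeatedly remove a nonempty set $U$ of at most $M$ remaining cells that has at most $\gamma|U|$ edges to the other remaining cells. For each such edge, mark the node of one endpoint. This marks at most $\gamma\kappa n_0=\beta n_0/3$ further nodes. The final remainder $S^*$ satisfies

$$\text{every }U\subseteq S^*\text{ with }1\le|U|\le M\text{ has more than }\gamma|U|\text{ edges to }S^*\setminus U. \tag{5}$$

At most $2D$ edges of $\Gamma[S^*]$ lie above any link.

If $S^*$ lies above at most $\beta n_0/3$ nodes, we mark those nodes and are done. Suppose otherwise. We show that this forces an event of probability at most $0.1$, whatever the set $S$.

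**(II) Part 2: Essential links.** Call a link $\lambda$ *essential* if $S^*$ has cells $B,B'$ above its two ends such that:

- each of $B,B'$ lies in a component of $\Gamma[S^*]-\lambda$ with at least $D_1$ cells;
- walks of length at most $w$ in $\Gamma-\lambda$ lead from $B$ and $B'$ to the two ends of an edge above $\lambda$.

We claim that every node below $S^*$ is within distance $D_1$ of an essential link.

By (5), a cell of $S^*$ above this node has a component with more than $M$ cells. Hence a simple path in $\Gamma[S^*]$ leads from it to node-distance $2D_1+1$. Stop the path when it first reaches that distance. By the girth assumption, it projects into a tree.

Let $\lambda$ be the middle link of the geodesic between its end nodes. Cut the path at its edges above $\lambda$, of which there are at most $2D$. The pieces alternate between the two sides of $\lambda$. Call a piece *long* if it has at least $D_1$ cells. The first and last pieces are long and lie on opposite sides. So two long pieces on opposite sides have only short pieces between them.

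List the label pairs at the crossings between these two pieces as $(\alpha_0,\alpha_0'),\dots,(\alpha_{2r},\alpha'_{2r})$. Take $B$ to have label $\alpha_0$ and $B'$ to have label $\alpha'_{2r}$. The short pieces lead from $\alpha'_0$ to $\alpha'_1$, from $\alpha_1$ to $\alpha_2$, and so on. Their total length is at most $w$.

Each short piece projects to a closed walk in a tree. The pairs of initial and final labels of lifts of this walk form an affine relation. This relation contains the diagonal, because any label extends consistently over a tree. Therefore, if one lift adds a vector to its initial label, then the same vector can be added to any initial label.

Using the short pieces on each side, we can thus walk in $\Gamma-\lambda$ from $\alpha_0$ to $\sum_i\alpha_i$, and from $\alpha'_{2r}$ to $\sum_i\alpha'_i$. Over $\mathbb F_2$, a sum of an odd number of elements of an affine subspace lies in that subspace. Hence $\lambda$ accepts this pair of sums, and $\lambda$ is essential.

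**(III) Part 3: A separated family.** Let $F$ be a maximal set of essential links at mutual distance at least $2w$. Every node below $S^*$ is within distance $3w$ of $F$. Therefore

$$|F|\ge c_0n_0,\qquad c_0=\beta/(6\Delta^{3w+1}).$$

Let $S^\circ$ be the union of the components of $\Gamma[S^*]-F$ with more than $M$ cells. We claim that $S^\circ$ contains the cells $B,B'$ of every $\lambda\in F$.

Suppose instead that one of these cells lies in a component $U$ with $|U|\le M$. Let $r\ge1$ be the number of links of $F$ with an endpoint below $U$. If $r=1$, then $U$ is a component of $\Gamma[S^*]-\lambda$, so $|U|\ge D_1$. If $r\ge2$, then connectedness and separation give $|U|\ge rw\ge rD_1$. In both cases $U$ has at most $2Dr\le\gamma|U|$ boundary edges, contradicting (5).

For each node, list the labels of its cells that are within distance $w$ of $S^\circ$ in $\Gamma-F$. Each list has size at most $D'=D(2\Delta)^{w+1}$. The walks in the definition of an essential link avoid the other links of $F$. Hence

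$$\text{every link of }F\text{ accepts a pair from the lists at its two ends.} \tag{6}$$

**(IV) Part 4: Encoding.** Encode $F$ and $S^\circ$ by the following data:

- the set $F$ of names $(f,e)$;
- one root cell for each component of $S^\circ$;
- $2\Delta$ bits per cell, recording its children in a breadth-first search of $\Gamma[S^\circ]-F$.

There are at most $\kappa n_0/M$ roots, and at most $D$ above any node. So the number of codes is at most

$$2^{\Delta n_0}(D+1)^{n_0}|\Sigma|^{\kappa n_0/M}2^{2\Delta\kappa n_0}\le e^{C_0n_0},$$

where $C_0$ does not depend on $\Sigma$. The code and the links *outside* $F$ determine the lists. If decoding fails, or a list has more than $D'$ labels, let all lists be empty.

Consider the model in which every link chooses its two clones independently and uniformly. Our model is this model conditioned on all choices forming bijections. Since $d!/d^d\ge e^{-d}$ and there are at most $\Delta n_0/2$ links, the conditioning event has probability at least $e^{-\Delta n_0}$.

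In the independent model, fix a code and condition on the links outside $F$. The lists are now fixed. Let $p_{f,e}$ be the probability that link $(f,e)$, with freshly drawn ends, accepts a pair from their lists.

For a fixed $f$, label each variable by choosing a random end of $f$, a random clone, and a random entry of that node's list. Use an arbitrary label if the list is empty. This satisfies $e$ with probability at least $p_{f,e}/(4D'^2)$. Hence $\sum_ep_{f,e}\le4D'^2\delta_0|E|$, and the sum over all links is at most $2D'^2\Delta\delta_0n_0$.

For small $\delta_0$, independence and the AM–GM inequality bound the probability of (6) by $(2D'^2\Delta\delta_0/c_0)^{c_0n_0}$. Summing over codes and undoing the conditioning, the failure probability is at most

$$e^{(C_0+\Delta)n_0}\,(2D'^2\Delta\delta_0/c_0)^{c_0n_0}.$$

This is at most $0.1$ for some $\delta_0>0$ depending only on $\Delta,\kappa,\beta$. ∎

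### B.3 Proof of Lemma A.3

**(I) Part 1: A linear potential.** The entries of every slot position $p$ sum to $mL-1$. Define $\phi(p)\in\mathbb R^K_0$ by

$$\phi_j(p)=2\sum_ip_{ij}-\frac{2(mL-1)}K.$$

Then $\|\phi\|_\infty\le4mL$ and $\|\phi(p)-\phi(p')\|_*\le\|p-p'\|_1$.

Over the terminal incidences of color $j$, the $j$-th column sum of the position has mean $(m-1)L/K-1$. So $-\phi_j$ has mean $2(L+K-1)/K$. There are $W/\ell$ terminal wires of each color. Hence

$$-\frac1K\sum_z\phi_{j(z)}(z)=(2-2/K)W. \tag{7}$$

**(II) Part 2: Flattening on a tree.** Consider a finite rooted tree of nodes and links. For a nonroot node $v$, let $o_v$ be its direct port for the link to its parent. For the root, let $o_v$ be any slot.

We define curves in $\mathbb R^K_0$ from the root downward. At the root, $\zeta_v$ is constantly $\phi(o_v)$. For a slot $\sigma$ of $v$, put $d_\sigma=\|\operatorname{pos}\sigma-\operatorname{pos}o_v\|_1$. The curve $\zeta_{v,\sigma}$ moves linearly from $\phi(\sigma)$ to $\phi(o_v)$ in time $d_\sigma$, and then follows $\zeta_v$. If a child $v'$ is attached at the direct port $\sigma$, set $\zeta_{v'}=\zeta_{v,\sigma}$. All these curves are $1$-Lipschitz in $\|\cdot\|_*$.

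Define

$$\psi_v(\sigma)=\frac1t\int_0^t\zeta_{v,\sigma}(s)\,ds,\qquad g_v=\frac{\zeta_v(0)-\zeta_v(t)}t.$$

The two direct ports of a tree link receive the same value of $\psi$. Moreover, $\|\psi_v-\phi\|_*\le t$ and $\|g_v\|_*\le1$. We have

$$t\big(\psi_v(\sigma)-\psi_v(o_v)\big)=\int_0^{d_\sigma}\zeta_{v,\sigma}-\int_{t-d_\sigma}^t\zeta_v.$$

The right side is within $d_\sigma^2\le\Omega^2$ of $td_\sigma g_v$ in $\|\cdot\|_*$. Since $2\Omega^2/t=\eta$, it follows that

$$|\psi_{v,j}(\sigma)-\psi_{v,j}(\sigma')|\le|g_{v,j}|\,\|\operatorname{pos}\sigma-\operatorname{pos}\sigma'\|_1+\eta. \tag{8}$$

**(III) Part 3: Patching.** Let $T=\lceil3\Theta/\eta\rceil$, and define

$$\xi(B)=\max\{0,\,1-\operatorname{dist}_\Gamma(B,A)/T\}.$$

The set $S=\{\xi>0\}$ has at most $\kappa n_0$ cells, where $\kappa=6m|Q|(2\Delta)^T/\eta^2$. Apply Lemma A.2 with

$$\beta=\frac{\eta}{\#\text{blocks}\cdot\Delta^T\Theta},$$

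and take $\delta=\min\{\delta_0,\eta/h^2\}$. These constants depend only on $\eta$.

Let $\chi(B)$ be the distance from the node of $B$ to the bad nodes, divided by $T$ and capped at $1$. Each component of $\Gamma[\{\chi\xi>0\}]$ has at most $M$ cells, so it projects onto a tree. Apply Part 2 to this tree. This defines $\psi_B$ and $g_B$ for every cell $B$ of the component.

Sites inherit $\chi$ and $\xi$ from their cells. For a wire, define each of $\chi,\xi$ as its minimum over the cells that the wire joins. As an exception, put $\xi=0$ on bypass and terminal wires.

If $\chi\xi>0$ on a direct wire, then all its cells lie in one component, and its link belongs to that component's tree. So $\psi$ has a single value on the wire. We can therefore define

$$\theta=\chi\phi+\chi\xi(\psi-\phi),$$

where the second term is zero whenever $\chi\xi=0$. This map takes values in $\mathbb R^K_0$ and satisfies $\|\theta\|_\infty\le\Theta$. Put

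$$a_{B,j}=\chi(B)\big(1-\xi(B)+\xi(B)|g_{B,j}|\big).$$

These slopes lie in $[0,1]$. Property (ii) holds because $\xi=1$ on $A$ and $\|g_B\|_1\le2$.

For (i), define $\theta^B$ on the slots of $B$ by the same formula, using the constants $\chi(B)$ and $\xi(B)$. By (8),

$$|\theta^B_j(\sigma)-\theta^B_j(\sigma')|\le a_{B,j}\|\operatorname{pos}\sigma-\operatorname{pos}\sigma'\|_1+\eta.$$

The cells of a direct wire are within distance two of each other in $\Gamma$. So, at a site or direct port, $\chi$ differs from $\chi(B)$ by at most $1/T$, and $\chi\xi$ differs from $\chi(B)\xi(B)$ by at most $3/T$. At these slots, $\|\theta-\theta^B\|_\infty\le3\Theta/T\le\eta$. Since $\operatorname{len}\ge1$, property (i) follows for pairs of such slots.

At bypass and terminal ports, $\|\theta-\theta^B\|_\infty\le\eta+t$. A pair involving such a port has $\operatorname{len}\ge h^2$, and $3\eta+2t\le3\eta h^2$. So (i) holds for these pairs as well.

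Finally, $\theta=\chi\phi$ on terminal wires. At most $\beta n_0\Delta^T$ nodes have $\chi<1$, and each has at most $mK|Q|$ terminal wires. Thus $V$ differs from (7) by at most $\beta n_0\Delta^Tm|Q|\Theta=\eta W$. Since $2/K\le\eta$, property (iii) follows. ∎

### B.4 Proof of Theorem 3.2

**(I) Part 1: Completeness.** Take a labeling of value at least $1-\delta$. Above each node, choose the cell carrying the label of its variable. Open a center at every hub of a chosen cell, at every site of an unchosen cell, and at every bead. This uses exactly $k$ centers.

For each incidence of color $j$ of a chosen hub, send one point of group $j$ to that hub as follows.

- If the incidence is neither cut nor terminal, use the point at its site. The cost is $1$.
- If it is cut and its link is satisfied, use the direct wire joining the two chosen cells. Assign the point at the site to the nearest bead of that wire. Shift one point of group $j$ along each step of the wire toward the hub's cell. Assign one point of the last bead to the hub. The cost, apart from the shifts, is $1+2$.
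- If it is cut and its link is violated, do the same on the bypass wire. The cost, apart from the shifts, is $1+2h^2$.
- If it is terminal, shift the extra point along the terminal wire in the same way. The cost, apart from the shifts, is $1+h^2$.

All other points stay at the center at their own location. Each hub receives $m$ points of every group, and all other clusters are balanced too.

Each wire is used at most once, so the shifts cost at most $\eta$ in total. There are $KW$ incidences of chosen hubs. The fractions that are cut, violated and terminal are at most $\eta$, $\delta$ and $1/\ell$. The cost is therefore at most

$$(1+2\eta+2h^2\delta+h^2/\ell)W+\eta\le(1+6\eta)W.$$

In the median instance, assign each point directly to its hub. The same numbers bound the distances.

**(II) Part 2: Geometry of the $k$-means instance.** Say that a location is *at* cell $B$ if it is a site of $B$ or lies on one of the stalks of $B$. We claim that two locations at distance less than $R$ lie on the same wire or are at the same cell. This follows from three observations:

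- Different cells are at least $R$ apart in the last three coordinates.
- A bead of type $\lambda$ outside the stalks has $\lambda$-coordinate $R$, whereas sites and beads of other types have $\lambda$-coordinate zero.
- Different wires of one type project onto vertex-disjoint subgraphs of the grid $R\mathbb Z^3$.

Locations in distinct slots $\sigma,\sigma'$ of one cell have squared distance at least $\operatorname{len}(\sigma,\sigma')$, because positions are integral and different types use different axes. In particular, distinct locations that are not on a common wire are at distance at least $1$. Distinct sites have squared distance at least $2$, since their positions have equal entry sums.

Given potentials from Lemma A.3, let each bead inherit $\theta$ from its wire. Put $a_j(x)=a_{B,j}$ if $x$ is at $B$, and $a_j(x)=0$ if $x$ is at no cell. Since $2\Theta\le\eta R^2$, all locations $x,x'$ satisfy

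$$|\theta_j(x)-\theta_j(x')|\le\big(\min\{a_j(x),a_j(x')\}+3\eta\big)\|x-x'\|^2. \tag{9}$$

**(III) Part 3: Counting centers.** Suppose the conclusion of Lemma A.3 holds. Consider any fractional solution of cost $C\le3W$.

For a center $c$, let $x_c$ be a nearest location and put $r_c=\|c-x_c\|$. Call $c$ *anchored* if $r_c\le\eta$, and *free* otherwise. Call a site *closed* if no center is within distance $\eta$ of it. Let $n_{\rm cl}$ and $n_{\rm fr}$ be the numbers of closed sites and free centers.

Every bead has a center within distance $1/(3N)$, since otherwise that bead alone would cost more than $3W$. The beads and the non-closed sites therefore account for distinct anchored centers. The budget and the cost bound give

$$n_{\rm fr}\le n_{\rm cl}-G,\qquad n_{\rm cl}\le3W/\eta^2. \tag{10}$$

Let $A$ consist of the cells at which there is a closed site or a location $x_c$ with $c$ free. By (10), $|A|\le6W/\eta^2$, so Lemma A.3 applies to $A$.

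**(IV) Part 4: The transport cost.** Write $\langle f\rangle=\frac1K\sum_{j,x,c}\pi_j(x,c)f(j,x,c)$, and let $a=\min\{a_j(x),a_j(x_c)\}$. Every value of $\theta$ sums to zero, every cluster is balanced, and the groups differ only in their terminal points. Hence

$$V=\langle\theta_j(x_c)-\theta_j(x)\rangle. \tag{11}$$

Apply (9) to the terms with $\theta(x)\ne\theta(x_c)$. We always have $\|x-x_c\|\le2\|x-c\|$, so the $3\eta$ term contributes at most $12\eta C$.

If $c$ is anchored and $\theta(x)\ne\theta(x_c)$, then $\|x-x_c\|\ge1$. This implies $\|x-x_c\|^2\le(1+4\eta)\|x-c\|^2$.

If $c$ is free, we use

$$\|x-x_c\|^2\le(1+\eta)\|x-c\|^2+(2/\eta)r_c^2.$$

For free centers, $\sum_ja_j(x_c)\le2$. Also $\sum_cw_cr_c^2\le C$. So the last term contributes at most $4C/(\eta K)\le\eta C$.

Together, these bounds give $V\le\langle a\|x-c\|^2\rangle+17\eta C$. For a closed site $x$, define

$$\mu_c(x)=\frac1K\sum_j(1-a_j(x))\pi_j(x,c)\in[0,1].$$

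Let $C'=\sum_c\sum_{x\text{ closed}}\mu_c(x)\|x-c\|^2$. Then $C'\le\langle(1-a)\|x-c\|^2\rangle\le C$, and hence

$$C\ge V+C'-17\eta C. \tag{12}$$

**(V) Part 5: The cost of closing sites.** Let $s_c=\sum_{x\text{ closed}}\mu_c(x)$. Property (ii) of Lemma A.3 gives $\sum_cs_c\ge(1-2/K)n_{\rm cl}$.

An anchored center is at distance at least $1-\eta$ from every closed site. For such a center,

$$s_c\le(1+4\eta)\sum_x\mu_c(x)\|x-c\|^2.$$

For a free center with $s_c>0$, the variance identity and the separation of sites give

$$\sum_x\mu_c(x)\|x-c\|^2\ge\frac1{2s_c}\sum_{x\ne x'}\mu_c(x)\mu_c(x')\|x-x'\|^2\ge\frac{s_c^2-\sum_x\mu_c(x)^2}{s_c}\ge s_c-1.$$

Summing over centers yields $(1-2/K)n_{\rm cl}\le(1+4\eta)C'+n_{\rm fr}$. By (10) and $K\ge6\eta^{-3}$,

$$C'\ge G-\eta W-4\eta C.$$

Substituting this into (12) gives

$$C\ge(2-2\eta)W+(1-2\eta)W-\eta W-21\eta C\ge(3-68\eta)W.$$

**(VI) Part 6: The median instance.** Consider again a fractional solution of cost $C\le3W$. Call a site *closed* if it is not a center. Then $G\le n_{\rm cl}\le3W$, and at most $n_{\rm cl}$ centers are hubs. Apply Lemma A.3 to the cells that contain a closed site or a hub center.

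For a hub center $c$, let $\sigma_c$ be a nearest slot of its cell, at distance $r_c$, and set $\theta(c)=\theta(\sigma_c)$. For other centers put $r_c=0$. Sites and hubs take the slopes of their cells. We claim that every center $c$ and input point $x$ satisfy

$$\theta_j(c)-\theta_j(x)\le(1+6\eta)\operatorname{dist}(c,x)+a_j(c)r_c-(1-a_j(x))\mathbf 1\{x\text{ closed}\}. \tag{13}$$

If the distance equals $R^2$, this follows from $R^2\ge2\Theta+1$. Otherwise, take a shortest path from $c$ to $x$. By the triangle inequality for the lengths, we may assume it has no interior hubs.

An edge of length $s$ between slots of a cell $B$ changes $\theta_j$ by at most $(a_{B,j}+3\eta)s$. An initial edge of length $s\ge r_c$ from a hub changes it by at most

$$(a_j(c)+3\eta)(s+r_c)\le(a_j(c)+6\eta)s+a_j(c)r_c.$$

If $x$ is closed, the last edge lies in the cell of $x$ and has length at least one. Summing along the path proves (13).

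Average (13) against $\pi$ as in (11). Using $\sum_cw_cr_c\le C$, we obtain

$$V\le(1+6\eta+2/K)C-(1-2/K)G.$$

Thus $(1+7\eta)C\ge(3-5\eta)W$, which implies $C\ge(3-68\eta)W$. ∎

### B.5 Proof of Corollary 3.4

Take an instance from Theorem 3.2. Let $\Lambda$ be its squared diameter, or its diameter in the median case. Replace every point by $s=\max\{1,\lceil k\tau\Lambda/(\eta W)\rceil\}$ copies. This multiplies $\mathrm{OPT}_{\rm frac}$ by $s$, and it multiplies $\mathrm{OPT}_{\rm int}$ by at most $s$.

Consider a clustering with violation $\tau$. In the Euclidean case, first move each center to the mean of its cluster. Give each center the weight that it receives from group 1. Every other group can attain these weights by reassigning at most $k\tau$ points. This adds at most $k\tau\Lambda\le\eta sW$ to the cost.

In the NO case, every clustering with violation $\tau$ therefore costs at least $(3-69\eta)sW$, with probability at least $0.9$. In the YES case, $\mathrm{OPT}_{\rm int}\le(1+6\eta)sW$. Taking $\eta$ sufficiently small proves the corollary. ∎
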